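\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\prand}{\psi^{\mathrm{rand}}}
\newcommand{\psort}{\psi^{\mathrm{sort}}}
\newcommand{\pshuf}{\psi^{\mathrm{shuf}}}
\newcommand{\pbal}{\psi^{\mathrm{bal}}}

\title{When Sorting by Gradient Norm Is the Optimal Ordering\\ for Non-Replacement SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting the examples by gradient norm at the start of each epoch has been proposed as a way to speed up non-replacement SGD. Existing convergence rates cannot tell when this helps, because they summarize the gradient norms by a single number. We ask for the rates when the whole list of gradient norms at the optimum is prescribed. For every such list, we determine up to absolute constants the worst-case rate of sorting, of random reshuffling, and of the best possible ordering. The results cover smooth strongly convex and convex functions, every dimension $d\ge2$, and non-increasing step sizes of size $O(1/(nL))$. If the $i$-th largest of the $n$ norms is $i^{-p}$ with $1/2<p<2$ and the condition number is bounded, sorting is worse than random reshuffling for $p<1$ and optimal among all orderings for $p\ge1$. For $p>1$ its rate improves on that of random reshuffling, and on the guarantee of GraB, by a power of $n$. We also give a simple ordering that shuffles the largest gradients and sorts the rest. Its rate is never worse than that of sorting or reshuffling, and a balanced version of it is optimal for every list of norms.
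\end{abstract}

\section{Introduction}

We study the minimization of a finite sum by passes over the data,
\begin{equation}\label{eq:sgd}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x_{i,k}=x_{i-1,k}-\alpha_{i,k}\nabla f_{\sigma_k(i)}(x_{i-1,k}).
\end{equation}
The functions $f_i:\R^d\to\R$ are convex and smooth. Epoch $k=0,\dots,K-1$ visits them in the order $\sigma_k$, with step sizes $\alpha_{1,k},\dots,\alpha_{n,k}$.

Xu and Mirzasoleiman \cite{xu} proposed to choose $\sigma_k$ by sorting the examples by decreasing gradient norm. They compare upper bounds on the progress of one epoch, after discarding terms of second order in the step size. This comparison favors the decreasing order when the step size falls at every iteration, and it does not separate the orders when the step size is constant. It does not give a convergence rate.

Any advantage of such a rule must come from differences between the norms. We therefore fix bounds $C_1\ge\dots\ge C_n$ on the gradient norms at the optimum, call this list the \emph{profile}, and ask: \emph{for which profiles is sorting a good ordering, and what is the best ordering for a given profile?}

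The answer depends on two quantities,
\begin{equation}\label{eq:TR}
T_j=\sum_{i>j}C_i,\qquad R_r=\Big(\sum_{i\le\min\{r,n\}}C_i^2\Big)^{1/2}.
\end{equation}
For step sizes in the usual range $O(1/(nL))$, we reach the following conclusions.
\begin{itemize}
\item The worst-case rate of sorting is given by an explicit norm of the sequence $(T_j)$. It is the same for the decreasing and the increasing order, and decreasing the step size at every iteration does not improve it.
\item \textbf{The best rate of any ordering is given by the same norm of the sequence $(\min\{R_d,T_j\})$.} Thus sorting is optimal exactly when capping the tail sums at $R_d$ changes this norm by at most a constant factor.
\item Shuffling the largest gradients and sorting the rest attains the sequence $(\min\{R_n,T_j\})$. This ordering needs only gradient norms, and it is optimal whenever $R_n=O(R_d)$.
\end{itemize}
Upper and lower bounds match in the profile, in $n$, $K$ and $d$, and in the condition number, without logarithmic factors. Section~\ref{sec:examples} evaluates them on two families of profiles.

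\section{Related Works}

Gradient norms have long been used to choose sampling probabilities for SGD with replacement \cite{zhao,kath}. Ordered SGD \cite{kawa} instead keeps the examples of largest loss in each batch, which changes the objective. The rule of \cite{xu} uses every example once per epoch and changes only the order.

For random reshuffling on $\mu$-strongly convex problems with $L$-smooth convex components, the squared distance to the optimum is $\tilde O(L\sigma_*^2/(\mu^3nK^2))$, where $\sigma_*^2$ is the mean squared gradient norm at the optimum \cite{mish}. Last-iterate function values are bounded in \cite{liuzhou}, and lower bounds appear in \cite{rajput20,cha}. For a worst-case fixed order the rate is larger by a factor $n$ \cite{liuzhou,kim}. Recent work allows larger steps \cite{liu26} or exploits smooth Hessians \cite{li26}; see the survey \cite{survey}.

Another line of work chooses the order from the gradient vectors \cite{moht,grab,carrell}. GraB \cite{grab} attains $\tilde O(H^2\varsigma^2/(nK)^2)$ for bounded condition number. Here $\varsigma$ bounds the deviation of every component gradient from the full gradient, and $H$ is a herding constant. Cha, Lee and Yun \cite{cha} prove a lower bound of order $\varsigma^2/(nK)^2$ for all orderings with a constant step size, improving on \cite{rajput22}.

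These bounds depend on one statistic of the norms, such as the maximum or the mean square. To our knowledge, ours are the first that are tight for every profile, and the first to show that sorting by norm can improve on reshuffling by a power of $n$. We borrow several ideas. The control of an epoch through prefix sums of gradients is from \cite{mish,moht,grab}. The use of one-sided curvature to turn oscillation into drift is from \cite{rajput20,cha}. The passage from signs to permutations is from \cite{chob,harvey}, and the two-phase step size schedule is as in \cite{stich}. The one substantial external result we use is a theorem of \cite{krr}, which is needed only for the balanced ordering.

\section{Optimal Ordering}

We write $x_k=x_{0,k}$, $x_{k+1}=x_{n,k}$ and $\alpha_k=\alpha_{1,k}$, and we assume $n,d\ge2$. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change from line to line.

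\begin{Assumption}\label{ass}
Each $f_i$ is convex and $L$-smooth. The function $F$ has a minimizer $x^*$ with $\norm{x_0-x^*}\le D$, and
\[
\norm{\nabla f_i(x^*)}\le C_i,\qquad C_1\ge\dots\ge C_n\ge0 .
\]
\end{Assumption}

The numbering of the examples is only for the analysis. We call step sizes \emph{admissible} if they are positive, fixed in advance, at most $1/(8nL)$, and never increase from one iteration to the next. This includes constant steps, steps that decrease per epoch, and steps that decrease per iteration.

At the start of epoch $k$, let $M_i=\nabla f_i(x_k)$. Define $\hat T_j$ and $\hat R_r$ as in \eqref{eq:TR}, using the sorted values of $\norm{M_i}$ in place of the $C_i$. Ties are broken arbitrarily. We analyze four rules.
\begin{itemize}
\item \emph{Random}: draw a fresh uniform permutation.
\item \emph{Sort}: order by decreasing $\norm{M_i}$, as in \cite{xu}, or by increasing $\norm{M_i}$.
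\item \emph{Shuffled Head}: let $m$ be the least $j\ge1$ with $\hat T_j\le\hat R_n$. The \emph{head} consists of the $m$ examples with the largest norms. Visit it first, in uniformly random order, and then visit the other examples by decreasing norm.
\item \emph{Balanced Head}: do the same with $\hat R_d$ in place of $\hat R_n$, but visit the head in an order that minimizes $\sum_{j<m}\norm{\sum_{i\le j}(M_{\sigma_k(i)}-\bar M)}^2$. Here $\bar M$ is the mean of the $M_i$ over the head.
\end{itemize}
To these rules we attach, respectively, the following sequences indexed by $j=1,\dots,n$:
\begin{equation}
\prand_j=\min\{R_n,T_1\},\quad \psort_j=T_j,\quad \pshuf_j=\min\{R_n,T_j\},\quad \pbal_j=\min\{R_d,T_j\}.
\end{equation}
Entrywise, $\pbal\le\pshuf\le\min\{\prand,\psort\}$.

For $0<\mu\le L$ put $\kappa=L/\mu$. We measure a finite nonnegative sequence $s$ by
\begin{equation}\label{eq:N}
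N_\mu(s)=\min\Big\{\frac\kappa n\norm{s'}_1+\sqrt{\frac\kappa n}\,\norm{s''}_2\ :\ s=s'+s'',\ s',s''\ge0\Big\}.
\end{equation}
This is the classical interpolation functional between $\ell_1$ and $\ell_2$. For a sequence of length $n$, it lies between $\sqrt\kappa$ and $\kappa$ times the mean of $s$. For $\kappa\ge n$ it equals $\sqrt{\kappa/n}\,\norm{s}_2$.

\subsection{Strongly Convex Functions}

\begin{Lemma}\label{lem:epoch}
There are constants $c_1\le1/8$ and $c_2$ with the following property. Suppose Assumption~\ref{ass} holds, and epoch $k$ uses one of the four rules with a constant step size $\alpha\le c_1/(nL)$. Let $\psi$ be the sequence attached to the rule. Then for every $\mu\in(0,L]$,
\[
\E\big[\norm{x_{k+1}-x^*}^2\mid x_k\big]\le\Big(1+\frac{n\alpha\mu}4\Big)\norm{x_k-x^*}^2-n\alpha\big(F(x_k)-F(x^*)\big)+c_2\,n\mu\alpha^3N_\mu(\psi)^2 .
\]
\end{Lemma}

The proof is in Appendix~\ref{pf:lemma}. The reason for the tail sums is as follows. The gradients at the optimum add up to zero, so the sum of the first $j$ is minus the sum of the rest. After $j$ steps in decreasing order, this sum has norm at most $T_j$. Sorting thus makes the large gradients cancel early, and the iterate stays near the optimum for the rest of the epoch. A random order spreads them out and keeps the iterate at distance about $\alpha R_n$ throughout. The cut in Shuffled Head is placed where these two estimates meet.

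\begin{Theorem}[Strongly convex, upper bound]\label{thm:scup}
Suppose Assumption~\ref{ass} holds and $F$ is $\mu$-strongly convex. In epoch $k$ use the constant step size $4\eta_k/(n\mu)$, where
\[
\frac1{\eta_k}=\frac{4\kappa}{c_1}+\frac13\max\{0,\,k-\lfloor K/2\rfloor\}.
\]
Then each of the four rules, with its sequence $\psi$, satisfies
\begin{equation}\label{eq:scup}
\E\norm{x_K-x^*}^2\le D^2\exp\Big(-\frac{c_1\lfloor K/2\rfloor}{4\kappa}\Big)+c\,\frac{N_\mu(\psi)^2}{\mu^2n^2K^2}.
\end{equation}
\end{Theorem}

These step sizes are admissible. Neither they nor the rules require knowledge of the profile.

\begin{Theorem}[Strongly convex, lower bound]\label{thm:sclow}
Fix a profile, $n,d,K,L,D$, and $\mu\le L/2$. Consider any one of the following cases:
\begin{enumerate}
\item[(a)] the rule is Random, and $\psi=\prand$;
\item[(b)] the rule is Sort, in either direction, and $\psi=\psort$;
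\item[(c)] the permutations are arbitrary, even chosen with full knowledge of the problem, and $\psi=\pbal$.
\end{enumerate}
There is a problem satisfying Assumption~\ref{ass}, with every $f_i$ $\mu$-strongly convex, such that for all admissible step sizes and every fixed convex combination $\hat x$ of $x_0,\dots,x_K$,
\[
\E\norm{\hat x-x^*}^2\ge c\,\min\Big\{D^2,\ \frac{N_\mu(\psi)^2}{\mu^2n^2K^2}\Big\}.
\]
\end{Theorem}

Suppose $K$ is large enough that the second term of \eqref{eq:scup} dominates and $N_\mu(\psi)\le\mu nKD$. The two theorems then match for Random, Sort and Balanced Head, and Balanced Head is optimal among all orderings. In particular, Sort is optimal up to a constant if and only if $N_\mu(\psort)=O(N_\mu(\pbal))$. A sufficient condition, for every condition number, is $\sum_iC_i=O(R_d)$.

The proofs of both theorems are in Appendix~\ref{pf:12}.

\subsection{Convex Functions}

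Lemma~\ref{lem:epoch} does not assume strong convexity, so $\mu$ can be treated as a free parameter. For $K\ge2/c_1$ define
\begin{equation}\label{eq:rate}
\mathcal E_K(\psi)=\min_{L/(c_1K)\le\mu\le L}\Big\{\mu D^2+\frac{N_\mu(\psi)^2}{\mu n^2K^2}\Big\}.
\end{equation}

\begin{Theorem}[Convex, upper bound]\label{thm:cup}
Suppose Assumption~\ref{ass} holds and $K\ge2/c_1$. Use any of the four rules, with its sequence $\psi$, and the constant step size $1/(\mu nK)$, where $\mu$ attains the minimum in \eqref{eq:rate}. Then $\bar x=\frac1K\sum_{k<K}x_k$ satisfies
\[
\E F(\bar x)-F(x^*)\le c\,\mathcal E_K(\psi).
\]
\end{Theorem}

\begin{Theorem}[Convex, lower bound]\label{thm:clow}
Consider any of the cases (a)--(c) of Theorem~\ref{thm:sclow}. Suppose $K\ge2/c_1$ and $N_{L/2}(\psi)\le LnKD/2$. There is a problem satisfying Assumption~\ref{ass} such that, for all admissible step sizes and every fixed convex combination $\hat x$ of $x_0,\dots,x_K$,
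\[
\E F(\hat x)-F(x^*)\ge c\,\mathcal E_K(\psi).
\]
\end{Theorem}

For $\psi\neq0$ and all sufficiently large $K$, the minimum in \eqref{eq:rate} is attained where $\kappa\ge n$. Hence
\[
\mathcal E_K(\psi)\asymp\Big(\frac{L\norm{\psi}_2^2D^4}{n^3K^2}\Big)^{1/3}.
\]
With $\norm{\psi}_2^2=n^2\sigma_*^2$ this is the known rate of random reshuffling \cite{mish,cha}. The proofs of both theorems are in Appendix~\ref{pf:34}.

\subsection{Ordering with a Shuffled Head}

Algorithm~\ref{alg} states the Shuffled Head rule. Like the algorithm of \cite{xu}, it computes $n$ gradient norms and performs one sort per epoch. It is optimal among all orderings when $R_n=O(R_d)$, and in particular when $d\ge n$. Balanced Head needs the gradient vectors and is defined by an exact minimization, so we make no claim about its running time.

\begin{algorithm}[h]
\caption{Shuffled Head, Sorted Tail}\label{alg}
\begin{algorithmic}
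\Require step sizes $\alpha_k$, number of epochs $K$, initial point $x_0$
\For{$k=0,\dots,K-1$}
\State Sort the examples by gradient norm at $x_k$, with values $G_1\ge\dots\ge G_n$.
\State Let $m$ be the least $j\ge1$ with $\sum_{i>j}G_i\le(\sum_{i=1}^n G_i^2)^{1/2}$.
\State Shuffle the first $m$ examples uniformly at random.
\State Run one pass of \eqref{eq:sgd} in the resulting order with step size $\alpha_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Rates for Specific Data}\label{sec:examples}

We evaluate the strongly convex rates on two families of profiles, for large $K$. These are consequences of the theorems; we report no experiments.

\subsection{Power-Law Gradient Norms}

Let $C_i=i^{-p}$ with $1/2<p<2$, and let the constants depend on $p$ and $\kappa$. Then $R_d\asymp1$ in every dimension, and $\sum_jT_j=\sum_i(i-1)C_i\asymp n^{2-p}$. For $p\le1$ we have $T_j\gtrsim1$ for $j\le n/2$. For $p>1$ all $T_j$ are bounded. The worst-case squared error, multiplied by $\mu^2K^2$, has the following order.
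\begin{center}
\begin{tabular}{ccccc}\hline
 & Random & Sort & Shuffled Head & Best ordering\\\hline
$1/2<p\le1$ & $n^{-2}$ & $n^{-2p}$ & $n^{-2}$ & $n^{-2}$\\
$1\le p<2$ & $n^{-2}$ & $n^{-2p}$ & $n^{-2p}$ & $n^{-2p}$\\\hline
\end{tabular}
\end{center}
Sorting is therefore optimal exactly when $p\ge1$. For $p>1$ it gains a factor $n^{2p-2}$ over Random. It gains at least the same factor over the guarantee of GraB, which depends on the largest norm. This is consistent with the lower bound of \cite{cha}, whose problem class constrains only the largest deviation.

\subsection{A Few Examples That Cannot Be Fitted}

Let $C_i=1$ for $i\le m$ and $C_i=0$ otherwise, where $2\le m\le n$. This describes a model that fits all the data except for $m$ conflicting examples. Put $\nu_m^2=\frac{\kappa m}n\min\{1,\frac{\kappa m}n\}$. By \eqref{eq:N2} below, the worst-case squared error, multiplied by $(\mu nK)^2$, has the following order.
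\begin{center}
\begin{tabular}{cccc}\hline
Random & Sort & Shuffled Head & Best ordering\\\hline
$\kappa m$ & $\nu_m^2m^2$ & at most $\nu_m^2m$ & $\nu_m^2\min\{d,m\}$\\\hline
\end{tabular}
\end{center}
For bounded $\kappa$, Sort beats Random when $m\ll n^{2/3}$ and loses when $m\gg n^{2/3}$. Shuffled Head gains a factor of order at least $n/m$ over Random for every $\kappa$. For bounded $m$ and $\kappa$, the rate of Sort is $1/(n^4K^2)$.

Such gains require a very uneven profile. If $T_{\lceil n/2\rceil}\ge R_n$, then $N_\mu(\pshuf)\ge\frac12N_\mu(\prand)$, so Shuffled Head improves the bound for Random by at most a constant.

\section{Conclusion}

We determined the worst-case rate of sorting by gradient norm for every profile and compared it with the best rate of any ordering. Sorting helps because it makes the large gradients cancel within a short part of the epoch, and this effect is present at a constant step size. It is optimal for sufficiently uneven profiles and loses a factor $n$ to reshuffling when all norms are equal. Shuffling the head removes this loss. Our bounds do not cover steps larger than $1/(8nL)$, where the decreasing and increasing orders may behave differently. They also do not cover the data selection variants of \cite{xu} or non-convex components.

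\section{Appendix}

We write $N=N_\mu$. When $N$ or $\mean$ is applied to a sequence of vectors, it is applied to their norms.

\subsection{Proof of Lemma 1}\label{pf:lemma}

\paragraph{Step 1: properties of $N$.}
From \eqref{eq:N}, $N$ is monotone, subadditive and homogeneous. It is unchanged by reordering the entries or inserting zeros. Let $\nu_m=\min\{\kappa m/n,\sqrt{\kappa m/n}\}$, so that $\nu_n=\sqrt\kappa$. For $s$ of length $m$,
\begin{equation}\label{eq:N2}
\nu_m\mean(s)\le N(s)\le\nu_m\Big(\frac1m\sum_js_j^2\Big)^{1/2}.
\end{equation}
The left inequality follows from $\norm{s''}_2\ge\sqrt m\mean(s'')$. The right one follows by taking $s'=s$ or $s''=s$. In particular, $m$ entries equal to $t$ have norm $\nu_mt$. Subadditivity also gives
\begin{equation}\label{eq:double}
N\big((s_{\lceil j/2\rceil})_j\big)\le2N(s).
\end{equation}

For $r\ge0$ let $\Phi_r(s)=\frac\kappa n\sum_j\min\{s_j^2,rs_j\}$. Then
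\begin{equation}\label{eq:huber}
\Phi_r(s)\le2rN(s)+4N(s)^2,\qquad\text{and}\qquad N(s)\ge2r\ \Longrightarrow\ \Phi_r(s)\ge r^2 .
\end{equation}
For the first claim, note that $\min\{s_j^2,rs_j\}\le2rs_j'+4(s_j'')^2$, by considering which of $s_j'$ and $s_j''$ is larger. For the second, let $r>0$ and let $s'$ consist of the entries that exceed $r$. Then $N(s)\le\Phi_r(s)/r+\sqrt{\Phi_r(s)}$, which is less than $2r$ if $\Phi_r(s)<r^2$.

\paragraph{Step 2: one epoch in an arbitrary order.}
Translate so that $x^*=0$. Put $x=x_k$, $\sigma=\sigma_k$, $r=\norm x$, $\Delta=F(x)-F(0)$ and $h=n\alpha$, so $hL\le1/8$. Define
\[
g_i=\nabla f_i(0),\qquad S_j=\sum_{i\le j}g_{\sigma(i)},\qquad \xi=\sum_i\norm{M_i-g_i}.
\]
Note that $S_0=S_n=0$. The functions $\tilde f_i=f_i-f_i(0)-\ip{g_i}{\cdot}$ are convex and $L$-smooth with minimum value $0$ at $0$, and $\sum_i\tilde f_i(x)=n\Delta$. Since $\norm{\nabla\tilde f_i}^2\le2L\tilde f_i$, the Cauchy--Schwarz inequality gives
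\begin{equation}\label{eq:xi}
\alpha^2\xi^2\le2h^2L\Delta .
\end{equation}

For $j=1,\dots,n$ let $u_j=\nabla\tilde f_{\sigma(j)}(x_{j-1,k})$ and $\delta_j=\norm{x_{j-1,k}-x}$. Put $U=\sum_j\norm{u_j}$ and $W=\alpha(N(S)+\sqrt\kappa\,\xi)$, where $S=(S_1,\dots,S_n)$. Smoothness and \eqref{eq:N2} give
\[
\alpha U\le\alpha\xi+hL\mean(\delta)\le\alpha\xi+hLN(\delta)/\sqrt\kappa .
\]
Also $\delta_j\le\alpha\norm{S_{j-1}}+\alpha U$. Hence $N(\delta)\le\alpha N(S)+\sqrt\kappa\,\alpha U\le W+hLN(\delta)$, and so $N(\delta)\le2W$. Using \eqref{eq:xi},
\begin{equation}\label{eq:U}
\alpha^2U^2\le2\alpha^2\xi^2+8h^2L^2W^2/\kappa\le\tfrac12h\Delta+h\mu W^2 .
\end{equation}

We bound $\ip{u_j}{x}$ in two ways. Write $\tilde f=\tilde f_{\sigma(j)}$ and $z=x_{j-1,k}$. Smoothness and convexity give
\[
\tilde f(x)\le\tilde f(z)+\ip{u_j}{x-z}+\tfrac L2\delta_j^2,\qquad \tilde f(z)\le\ip{u_j}{z},
\]
so $\ip{u_j}x\ge\tilde f(x)-L\delta_j^2$. Also $\ip{u_j}x\ge\ip{\nabla\tilde f(x)}x-Lr\delta_j\ge\tilde f(x)-Lr\delta_j$. Since $x_{k+1}=x-\alpha\sum_ju_j$, we obtain
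\[
\norm{x_{k+1}}^2\le r^2-2h\Delta+2h\mu\,\Phi_r(\delta)+\alpha^2U^2 .
\]
By \eqref{eq:huber}, $2\Phi_r(\delta)\le8rW+32W^2\le r^2/4+96W^2$. Together with \eqref{eq:U}, this gives
\begin{equation}\label{eq:anyorder}
\norm{x_{k+1}}^2\le\Big(1+\frac{h\mu}4\Big)r^2-\frac32h\Delta+97h\mu W^2 .
\end{equation}

\paragraph{Step 3: prefix sums under the four rules.}
We show that, conditionally on $x_k$,
\begin{equation}\label{eq:prefix}
\E N(S)^2\le c\,\big(N(\psi)+\sqrt\kappa\,\xi\big)^2 .
\end{equation}
Since $\norm{M_i}\le C_i+\norm{M_i-g_i}$, we have $\hat T_j\le T_j+\xi$, $\hat R_n\le R_n+\xi$ and $\hat R_d\le R_d+\xi$. We also use a standard identity. If $m\ge2$ vectors $v_i$ with sum zero are put in uniformly random order, the sum $V_j$ of the first $j$ satisfies
\begin{equation}\label{eq:shuffle}
\E\norm{V_j}^2=\frac{j(m-j)}{m(m-1)}\sum_i\norm{v_i}^2\le\sum_i\norm{v_i}^2 .
\end{equation}

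\emph{Random.} Since $g_1=-\sum_{i>1}g_i$, we have $\sum_i\norm{g_i}^2\le\min\{R_n^2,2T_1^2\}$. Now \eqref{eq:shuffle} and \eqref{eq:N2} give \eqref{eq:prefix}.

\emph{Sort.} In the decreasing order, $S_j=-\sum_{i>j}g_{\sigma(i)}$ has norm at most $\hat T_j+\xi\le T_j+2\xi$. In the increasing order the same bound holds for $S_{n-j}$. This gives \eqref{eq:prefix}.

\emph{The two head rules.} Let $\hat R$ be $\hat R_n$ or $\hat R_d$, according to the rule. Put $\hat\psi_j=\min\{\hat R,\hat T_j\}\le\psi_j+\xi$. For $j\ge m$, the argument for Sort gives $\norm{S_j}\le\hat T_j+\xi=\hat\psi_j+\xi$. If $m=1$ this finishes the proof, so let $m\ge2$.

For $j<m$ we have $\hat\psi_j=\hat R$. Let $v_i=M_{\sigma(i)}-\bar M$ for $i\le m$, and let $V_j=\sum_{i\le j}v_i$. Then
\[
S_j=V_j+\frac jmS_m+\sum_{i\le m}\Big(\mathbf 1_{i\le j}-\frac jm\Big)(g_{\sigma(i)}-M_{\sigma(i)}),
\]
so $\norm{S_j}\le\norm{V_j}+\hat R+2\xi$. It suffices to prove that $Q=\sum_{j<m}\norm{V_j}^2$ satisfies
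\begin{equation}\label{eq:Q}
\E Q\le c\,(m-1)\hat R^2 .
\end{equation}
Indeed, \eqref{eq:N2} then gives $\E N((S_j)_{j<m})^2\le c\,\nu_{m-1}^2(\hat R+\xi)^2\le c\,N(\hat\psi+\xi)^2$. Adding the entries $j\ge m$ yields \eqref{eq:prefix}.

For Shuffled Head, \eqref{eq:Q} follows from \eqref{eq:shuffle}, since $\sum_i\norm{v_i}^2\le\hat R_n^2$.

For Balanced Head we use \cite[Theorem 1]{krr}: \emph{for any finite sequence of vectors in the unit ball of $\R^d$, there are random signs such that every signed prefix sum $X$ satisfies $\E\exp(\ip Xe^2/100)\le2$ for every unit vector $e$.} In particular, $\E\norm X^2\le100d$.

Let $z_l=v_{2l-1}-v_{2l}=M_{\sigma(2l-1)}-M_{\sigma(2l)}$ for $l\le m/2$. Any $d$ of these vectors have squared norms adding up to at most $2\hat R_{2d}^2\le4\hat R^2$. Give the $d$ longest (all of them, if there are fewer) independent uniform signs. The others have squared norm at most $4\hat R^2/d$; sign them, independently of the longest ones, by the quoted theorem. The signed prefix sums $Y_l=\sum_{i\le l}\varepsilon_iz_i$ then satisfy $\E\norm{Y_l}^2\le404\hat R^2$.

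Now form a new order of the head. If $\varepsilon_l=1$, put $v_{2l-1}$ in position $l$ and $v_{2l}$ in position $m+1-l$. If $\varepsilon_l=-1$, exchange these two. When $m$ is odd, put $v_m$ in the middle. The new prefix sums at positions $l$ and $m-l$ are $(V_{2l}+Y_l)/2$ and $-(V_{2l}-Y_l)/2$, and these positions cover $1,\dots,m-1$. Since the original order minimizes $Q$ and $V_m=0$,
\[
Q\le\frac12\sum_{l\le m/2}\big(\norm{V_{2l}}^2+\E\norm{Y_l}^2\big)\le\frac Q2+202\lfloor m/2\rfloor\hat R^2 .
\]
This proves \eqref{eq:Q}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:prefix} and \eqref{eq:xi},
\[
97h\mu\,\E W^2\le c\,h\mu\alpha^2\big(N(\psi)^2+\kappa\xi^2\big)\le c\,h\mu\alpha^2N(\psi)^2+2c\,(hL)^2h\Delta .
\]
Choose $c_1\le1/8$ so that $2c\,c_1^2\le1/2$, and substitute into \eqref{eq:anyorder}. \qed

\subsection{Proof of Theorems 1 and 2}\label{pf:12}

\paragraph{Proof of Theorem 1.}
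Let $e_k=\E\norm{x_k-x^*}^2$ and $\beta=64c_2N(\psi)^2/(\mu n)^2$. Strong convexity gives $F(x_k)-F(x^*)\ge\frac\mu2\norm{x_k-x^*}^2$, so Lemma~\ref{lem:epoch} yields
\[
e_{k+1}\le(1-\eta_k)e_k+\beta\eta_k^3 .
\]
Since $\eta_{k+1}\ge\eta_k/(1+\eta_k/3)$, we have $\eta_{k+1}^2\ge\eta_k^2(1-2\eta_k/3)$. By induction,
\[
e_k\le D^2\prod_{j<k}(1-\eta_j)+3\beta\eta_k^2 .
\]
Finally, $\eta_j=c_1/(4\kappa)$ for $j\le\lfloor K/2\rfloor$, and $\eta_K\le6/K$. \qed

\paragraph{Proof of Theorem 2.}
We may assume $T_1>0$, since otherwise $\psi=0$. We construct a problem in which the spread of the prefix sums produces a drift in one coordinate, and then choose gradients whose prefix sums must spread.

\paragraph{Step 1: the problem.}
Write $x=(w,y)\in\R^{d-1}\times\R$. We will choose $b\in(0,D]$ and vectors $g_i\in\R^{d-1}$ with $\sum_ig_i=0$ and $\norm{g_i}\le C_i$. Let $\chi(t)=t^2/(2b)$ for $0\le t\le b$ and $\chi(t)=t-b/2$ for $t\ge b$. Let $\mathcal Q$ be the closed convex set $\{(p,q):q\ge\chi(\norm p)\}$. Define
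\begin{align*}
\varphi(w,y)&=\max_{(p,q)\in\mathcal Q}\Big\{\ip pw-qy-\tfrac12(\norm p^2+q^2)\Big\},\\
f_i(x)&=\ip{g_i}w+\frac\mu2\norm x^2+(L-\mu)\varphi(x),
\end{align*}
and start at $x_0=(0,b)$.

The function $\varphi$ is convex. Its gradient is $(p,-q)$, where $(p,q)$ is the projection of $(w,-y)$ onto $\mathcal Q$. Hence $\varphi$ is $1$-smooth and $\nabla\varphi(0)=0$. So each $f_i$ is $L$-smooth and $\mu$-strongly convex, $x^*=0$, and Assumption~\ref{ass} holds.

If $y\ge0$, then $(w,-y)$ is not in the interior of $\mathcal Q$. The projection is therefore on the boundary and satisfies
\[
q=\chi(\norm p),\qquad w=p+(q+y)\frac{p}{\max\{b,\norm p\}} .
\]
Thus $p$ is $w$ times a scalar in $[0,1]$. A step of size $\alpha$ on example $i$ has the form
\begin{equation}\label{eq:dyn}
w\leftarrow(1-\alpha\gamma)w-\alpha g_i,\qquad y\leftarrow(1-\alpha\mu)y+\alpha(L-\mu)q,
\end{equation}
where $\gamma\in[\mu,L]$ and $q\ge0$ depend on $x$ but not on $i$. In particular, $y$ stays nonnegative. If $y\le b$, then $\norm w\le\norm p+q+\norm p\le3\norm p$. Since $\chi(t)\ge\min\{t^2,bt\}/(2b)$, it follows that
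\begin{equation}\label{eq:q}
q\ge\frac1{18b}\min\{\norm w^2,b\norm w\}\qquad\text{whenever }y\le b .
\end{equation}

Call epoch $k$ \emph{regular} if $\alpha_{k+1}\ge\alpha_k/2$. All its steps then lie in $[\alpha_k/2,\alpha_k]$. For an epoch $k$, define
\[
P_j=\sum_{i\le j}\alpha_{i,k}g_{\sigma_k(i)}\quad(0\le j\le n),\qquad Z_k=\inf_{z\in\R^{d-1}}N\big((P_j-z)_{j=0}^n\big).
\]
In Steps 2--5 we choose the $g_i$, independently of $b$ and of the step sizes, so that
\begin{equation}\label{eq:spread}
\Pr\big[Z_k\ge c_3\alpha_kN(\psi)\big]\ge c_3\qquad\text{for every regular epoch }k .
\end{equation}

\paragraph{Step 2: a counting argument.}
Let $a_1\ge\dots\ge a_n\ge0$ be weights on the examples, and let $B_j=\sum_{i>j}a_i$. For an interval $I$ of consecutive steps, write $a(I)$ for the total weight of its examples and $P(I)=\sum_{i\in I}\alpha_{i,k}g_{\sigma_k(i)}$. Suppose the epoch splits into at most seven intervals, called blocks, with the following property. Every interval $I$ inside a block, except possibly the single step on example $1$, satisfies $\norm{P(I)}\ge\theta a(I)$. We claim that
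\begin{equation}\label{eq:count}
Z_k\ge\theta N(B)/28 .
\end{equation}

Fix $z$, and let $s_1\ge s_2\ge\dots$ be the numbers $\norm{P_0-z},\dots,\norm{P_n-z}$ in sorted order. Fix $j$ and put $t=s_{\lceil j/2\rceil}$. At most $\lceil j/2\rceil-1$ of the points are farther than $t$ from $z$, so at most $j-1$ steps begin or end at such a point. Discard those steps and the step on example $1$.

The remaining steps have total weight at least $B_j$, so those in some block have weight at least $B_j/7$. If $B_j>0$, let $I$ run from the first to the last remaining step of that block. Both endpoints of $I$ are within $t$ of $z$, so $2t\ge\norm{P(I)}\ge\theta B_j/7$. Hence $\theta B_j\le14s_{\lceil j/2\rceil}$ for all $j$, and \eqref{eq:double} gives \eqref{eq:count}.

\paragraph{Step 3: case (c), arbitrary orders.}
Let $R=R_{d-1}$, so that $R\ge R_d/\sqrt2$. Let $\mathbf e_i$ be the standard basis vectors of $\R^{d-1}$, with $\mathbf e_i=0$ for $i\ge d$. Put $v=\sum_iC_i\mathbf e_i$, so $\norm v=R$. By continuity, there is $\tau\in(0,C_1]$ such that the weights $a_i=\min\{C_i,\tau\}$ add up to $R$. Set
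\[
g_i=\frac12\Big(C_i\mathbf e_i-\frac{a_i}Rv\Big).
\]
These vectors add up to zero, and $\norm{g_i}\le C_i$.

Consider a regular epoch in any order. Split it greedily into blocks, each of which has weight at most $R/4$ or is a single step. Two consecutive blocks have total weight above $R/4$, so there are at most seven blocks. For an interval $I$,
\[
P(I)=\frac12\sum_lC_l(\omega_l-t)\mathbf e_l,\qquad t=\frac1R\sum_{i\in I}\alpha_{i,k}a_{\sigma_k(i)}\ge\frac{\alpha_ka(I)}{2R}.
\]
Here $\omega_l$ is the step size used on example $l$ if that step is in $I$, and $\omega_l=0$ otherwise.

If $a(I)\le R/4$, then $t\le\alpha_k/4$, while every nonzero $\omega_l$ is at least $\alpha_k/2$. If $I$ is a single step on an example $i\ge2$, then $a_i\le R/2$, so $t\le\omega_i/2$. In both cases $|\omega_l-t|\ge t$ for every $l$. Hence $\norm{P(I)}\ge Rt/2\ge\alpha_ka(I)/4$, and \eqref{eq:count} holds with $\theta=\alpha_k/4$.

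It remains to compare $B$ with $\pbal$. Let $m$ be the number of indices with $C_i\ge\tau$. For $j\ge m$ we have $B_j=T_j$. For $j<m$ we have $B_{\lceil j/2\rceil}\ge R-m\tau/2\ge R/2$. So $\min\{R,T_j\}\le2B_{\lceil j/2\rceil}$ for all $j$. By \eqref{eq:double}, $N(\pbal)\le4\sqrt2\,N(B)$. This proves \eqref{eq:spread}, with probability one.

\paragraph{Step 4: case (b), sorted orders.}
All $g_i$ lie on one coordinate axis. So does $w$, and we treat them as scalars. Put $A_j=C_1+\dots+C_j$. We take $g_i=a_i$ for $i\le m$ and $g_i=-a_i$ for $i>m$, with $m$ and $a$ chosen as follows.

If $C_1>T_1/2$, take $m=1$, $a_1=T_1/2$ and $a_i=C_i/2$ for $i>1$. Every order then splits into at most three blocks on which the sign of $g_i$ is constant.

Otherwise, let $m<n$ be the largest index with $A_m\le T_m/2$. Take $a_i=C_i$ for $i\le m$ and $a_i=C_iA_m/T_m$ for $i>m$. By maximality,
\[
T_m=T_{m+1}+C_{m+1}<2A_m+3C_{m+1}\le5A_m .
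\]
Hence $C_i/5\le a_i\le C_i/2$ for $i>m$. Also $C_m>0$, because $T_m>0$.

We check that in this second case Sort always separates the examples $i\le m$ from the others. Number the steps of the whole run by $s=1,2,\dots$, with step sizes $\alpha^{(s)}$ and examples $i_s$. By \eqref{eq:dyn}, after $t$ steps
\[
w=-\sum_{s\le t}\alpha^{(s)}\pi_sg_{i_s},\qquad\pi_s=\prod_{s<u\le t}(1-\alpha^{(u)}\gamma^{(u)}).
\]
The sequence $\pi_s$ is non-decreasing in $[0,1]$, and $\alpha^{(s)}$ is non-increasing. So their product is at most $\alpha_0$ and has total variation at most $2\alpha_0$. The partial sums of the $g_{i_s}$ lie in $[-A_m,A_m]$, because every complete epoch contributes zero. Summation by parts gives
\[
L|w|\le3L\alpha_0A_m\le\frac3{8n}\cdot\frac{nC_m}2<\frac{C_m}4 .
\]
The gradient of $f_i$ has $w$-component $g_i+\gamma w$, and its $y$-component is the same for all $i$. We have $|g_i+\gamma w|>3C_m/4$ for $i\le m$ and $|g_i+\gamma w|<3C_m/4$ for $i>m$. So Sort, in either direction, produces two blocks of constant sign.

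In both cases $\sum_ig_i=0$, $|g_i|\le C_i$, the weights $a_i$ are non-increasing, and $B_j\ge T_j/5$. In a regular epoch, \eqref{eq:count} holds with $\theta=\alpha_k/2$. This proves \eqref{eq:spread}, again with probability one.

\paragraph{Step 5: case (a), random orders.}
Use the scalars $g_i$ of Step 4. Then $\Gamma=(\sum_ig_i^2)^{1/2}$ is at least $\min\{R_n,T_1\}/5$. Let $n'=\lfloor n/2\rfloor$ and fix $0\le j\le n-n'$. Match the positions $j+1,\dots,j+n'$ with $n'$ other positions. Let $V$ be the sum, over the matched pairs, of the squared difference of their two values $g_i$. Then
\[
V\le2\Gamma^2,\qquad\E V=\frac{2n'\Gamma^2}{n-1}\ge\Gamma^2,
\]
so $V\ge\Gamma^2/2$ with probability at least $1/3$.

Condition on the unordered pair of examples occupying each matched pair of positions. Then $P_{j+n'}-P_j$ is a constant plus a sum $X$ with independent uniform signs, and $\E X^2\ge\alpha_k^2V/16$ in a regular epoch. Since $\E X^4\le3(\E X^2)^2$, the Paley--Zygmund inequality gives $X^2\ge\frac12\E X^2$ with probability at least $1/12$. By symmetry, in half of these cases $X$ has the sign of the constant. Therefore
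\[
\Pr\big[|P_{j+n'}-P_j|\ge\alpha_k\Gamma/8\big]\ge1/72 .
\]

It follows that, with probability at least $1/144$, this event holds for at least a fraction $1/144$ of the indices $j$. There are at least $(n+1)/2$ such indices $j$ in total, and each point $P_i$ occurs in at most two of the differences. By the triangle inequality, the mean of $|P_i-z|$ is then at least $c\,\alpha_k\Gamma$ for every $z$. By \eqref{eq:N2}, $Z_k\ge c\sqrt\kappa\,\alpha_k\Gamma\ge c\,\alpha_kN(\prand)$. This proves \eqref{eq:spread}.

\paragraph{Step 6: the drift in one epoch.}
Set
\[
\alpha_*=\frac1{16\mu nK},\qquad b=\min\{D,\ c_3\alpha_*N(\psi)/4\}.
\]
Let $k$ be a regular epoch with $\alpha_k\ge\alpha_*$, and let $\mathcal G_k$ be the event in \eqref{eq:spread}. Let $\mathbf w=(w_0,\dots,w_n)$ list the $w$-components of $x_{0,k},\dots,x_{n,k}$. By \eqref{eq:dyn},
\[
\norm{P_j-w_0}\le\norm{w_j}+(n+1)\alpha_kL\mean(\mathbf w).
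\]
Since $(n+1)\alpha_kL\le1$, \eqref{eq:N2} gives $Z_k\le2N(\mathbf w)$. On $\mathcal G_k$ we thus have $N(\mathbf w)\ge2b$, and \eqref{eq:huber} gives $\Phi_b(\mathbf w)\ge b^2$.

Suppose also that $y\le b$ at these $n+1$ points. The steps taken from them have size at least $\alpha_k/2$, and $L-\mu\ge L/2$. By \eqref{eq:q}, the terms $\alpha(L-\mu)q$ of these steps add up to at least
\begin{equation}\label{eq:gain}
\frac{\alpha_k}2\cdot\frac L2\cdot\frac1{18b}\cdot\frac{nb^2}\kappa=\frac{n\mu\alpha_k\,b}{72}.
\end{equation}

\paragraph{Step 7: summing over epochs.}
Fix $\ell\le K$, and let $y_\ell$ be the last coordinate of $x_\ell$. We show that $\E y_\ell\ge cb$. Let $k_0\ge0$ be the least index with $\sum_{k=k_0}^{\ell-1}n\mu\alpha_k\le1/2$. Call the epochs $k_0,\dots,\ell-1$ the window. The product of the factors $1-\alpha\mu$ over the window is at least $1/2$. So if $y\ge b$ at some point of the window, then $y_\ell\ge b/2$. This settles the case $k_0=0$.

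Let $k_0>0$. Since $n\mu\alpha_0\le1/16$, the sum of $n\mu\alpha_k$ over the window is at least $7/16$. Remove three groups of epochs from the window:
\begin{itemize}
\item the last epoch, which contributes at most $1/16$;
\item the other epochs that are not regular, which contribute at most $1/8$, because the step size halves after each one;
\item the epochs with $\alpha_k<\alpha_*$, which contribute at most $1/16$.
\end{itemize}
The remaining set $J$ is not random, and $\sum_{k\in J}n\mu\alpha_k\ge3/16$.

Suppose $y\le b$ throughout the window, and add up \eqref{eq:gain} over the epochs $k\in J$ for which $\mathcal G_k$ holds. Each step is counted at most twice, and each contribution shrinks by at most a factor $2$ before $x_\ell$ is reached. Hence
\[
y_\ell\ge\frac b{288}\sum_{k\in J}n\mu\alpha_k\,\mathbf 1_{\mathcal G_k}.
\]
The same inequality holds if $y$ exceeds $b$ in the window, since then $y_\ell\ge b/2$. Taking expectations and using \eqref{eq:spread} gives $\E y_\ell\ge cb$.

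This holds for every $\ell\le K$, so the last coordinate of $\hat x$ has expectation at least $cb$. By Jensen's inequality, $\E\norm{\hat x}^2\ge c\,b^2$, which is the claim. \qed

\subsection{Proof of Theorems 3 and 4}\label{pf:34}

\paragraph{Proof of Theorem 3.}
The step size satisfies $n\alpha L=L/(\mu K)\le c_1$. Put $e_k=\E\norm{x_k-x^*}^2$, $\Delta_k=\E F(x_k)-F(x^*)$ and $\beta=c_2N_\mu(\psi)^2/(\mu nK)^2$. Lemma~\ref{lem:epoch} reads
\[
e_{k+1}\le\Big(1+\frac1{4K}\Big)e_k-\frac{\Delta_k}{\mu K}+\frac\beta K .
\]
Dropping $\Delta_k\ge0$ shows that $e_k\le2(D^2+\beta)$ for all $k\le K$. Summing the inequality over $k<K$ then gives
\[
\frac1K\sum_{k<K}\Delta_k\le\frac32\,\mu(D^2+\beta).
\]
Convexity of $F$ finishes the proof. \qed

\paragraph{Proof of Theorem 4.}
Let $\mu_0=L/(c_1K)\le L/2$ and $\rho(\mu)=N_\mu(\psi)/(\mu nK)$. The function $\rho$ is continuous, and $\rho(L/2)\le D$ by hypothesis.

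Suppose $\rho(\mu_0)\ge D$. Then $\rho(\mu)=D$ for some $\mu\in[\mu_0,L/2]$, and $\mathcal E_K(\psi)\le2\mu D^2$. The problem of Theorem~\ref{thm:sclow} for this $\mu$ satisfies
\[
\E F(\hat x)-F(x^*)\ge\frac\mu2\E\norm{\hat x-x^*}^2\ge c\,\mu D^2 .
\]

Suppose instead $\rho(\mu_0)<D$. Then $\mathcal E_K(\psi)\le2\mu_0D^2$. Take $f_i(x)=\frac L{2K}\norm x^2$ for every $i$, and $\norm{x_0}=D$. The admissible step sizes add up to at most $K/(8L)$, so every iterate is $x_0$ times a scalar in $[7/8,1]$. Hence $F(\hat x)-F(x^*)\ge c\,LD^2/K\ge c\,\mathcal E_K(\psi)$. \qed

\end{document}
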